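# Erasing the jumps of a discretely observed semimartingale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the jumps of a semimartingale, observed on a regular grid, can be removed so completely that no statistical procedure can tell they were there. We construct a randomized transformation of the returns whose output is close in total variation to the whole vector of jump-free returns. The jumps may have infinite activity and an unknown, random compensator. The volatility may be stochastic, rough and correlated with the price. For jumps of activity $\alpha$ and volatility of regularity $H\le 1/2$, the transformation succeeds if $\alpha<2H$. If $\alpha>2H$, every transformation fails, with worst-case error tending to one. For volatility of Brownian regularity the exact condition is $\alpha<1$. Below the boundary, every estimator, test and confidence set for the jump-free model carries over to the model with jumps.

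## 1. Introduction

Much of the inference on volatility from high-frequency data is first developed for continuous prices. Jumps are then handled by discarding large returns, following Mancini [16], and the limit theory is proved again for each statistic [8]. The activity of the jumps decides whether this works. Cont and Mancini [4] showed that the threshold estimator of integrated variance obeys the jump-free central limit theorem when the Blumenthal–Getoor index $\alpha$ is below one, and not otherwise. By adding artificial Gaussian noise to the returns, they turned this dichotomy into tests for a Brownian component and for finite variation of the jumps.

Their result concerns one statistic. We ask whether $\alpha<1$ makes the jumps harmless for *all* statistics at once. More precisely, can the observed returns be converted, without knowledge of the model, into a sample with the law of the jump-free returns?

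The answer depends on the regularity $H\le1/2$ of the volatility. The conversion is possible for $\alpha<2H$ and impossible for $\alpha>2H$. When $H=1/2$, it is possible if and only if $\alpha<1$. Under rough volatility, even jumps of finite variation destroy information irreversibly. Thresholding alone is never enough: for every $\alpha>0$, any rule that treats the returns one at a time fails.

The closest earlier result is due to Mariucci [17]. She removes jumps in total variation by replacing large increments with Gaussian variables, for inference on the drift, with known volatility and finite jump intensity. Carpentier, Duval and Mariucci [3] determine when the small jumps of a Lévy process are already indistinguishable from Gaussian noise. González Cázares and Ivanovs [6] recover the Brownian part of a Lévy process in the uniform norm, up to a linear drift. Reiß [18] proves asymptotic equivalence results for volatility observed with noise, without jumps. For integrated variance, Jacod and Reiß [9] rule out the uniform rate $\sqrt n$ when $\alpha>1$, while Jacod and Todorov [11] recover it for stable-like jumps. To our knowledge, neither the conversion with unknown volatility and infinite activity nor the boundary $\alpha=2H$ appears in the literature.

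Our construction uses two known ideas besides thresholding. One is to resample a Gaussian vector given its sufficient statistics, as in rotation tests [12]. The other is that a sparse contamination at unknown positions can be undetectable [5, 7], which also underlies sample amplification [1].

Section 2 describes the model. Section 3 gives the transformation and its error bound, and Section 4 gives the converse results. Section 5 draws the consequences for inference. All proofs are in the Appendix.

## 2. Definitions and notation

Let $(W,Z)$ be a standard Brownian motion in $\mathbb R\times\mathbb R^d$ on a filtered space $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,1]},P)$. We consider $X=X^0+J$, where
$$
X^0_t=\int_0^t a(s,V_s)\,ds+\int_0^t\rho(s,V_s)\cdot dZ_s+\int_0^t\sigma(s,V_s)\,dW_s,\qquad V_t=\int_0^t k(t,s)\,dZ_s .
$$
The process $V$ is a latent factor, $\rho$ produces leverage, and the spot variance is $c_t=(\sigma^2+|\rho|^2)(t,V_t)$. The adapted process $J$ is the absolutely convergent sum of its jumps, and its jump measure has compensator $F_t(dx)\,dt$. Fix $K\ge2$, $\alpha\in(0,2]$ and $H\in(0,1/2]$.

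**Assumption A1($\alpha$).** For all $t$ and $\omega$, $\int(|x|^\alpha\wedge1)F_t(dx)\le K$.

Nothing else is required of $F_t$, which may depend on the past in any way. A Lévy measure with Blumenthal–Getoor index below $\alpha$ satisfies A1($\alpha$) for some $K$.

**Assumption A2($H$).**

(i) The $d\times d$ matrices $k$ and $\partial_sk$ are continuous on $\{s<t\}$, and
$$
|k(t,s)|\le K(t-s)^{H-1/2},\qquad|\partial_sk(t,s)|\le K(t-s)^{H-3/2},\qquad E|V_t-V_s|^2\le K|t-s|^{2H}.
$$

(ii) The functions $a,\rho,\sigma$ are bounded by $K$, and $\sigma\ge1/K$. For some nondecreasing $A:[0,1]\to[0,1]$, each $f\in\{a,\rho,\sigma\}$ satisfies
$$
|f(t,v)-f(s,v')|\le K\big(|A_t-A_s|^H+|v-v'|\big).
$$

Brownian and Ornstein–Uhlenbeck factors have $H=1/2$, and $k(t,s)=(t-s)^{H-1/2}$ gives a rough factor. Part (ii) allows any dependence on time that has finite $1/H$-variation. The choice $A_t=t$ corresponds to Hölder continuity.

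We observe $X$ at the times $t_i=ih$, where $h=1/n$. The normalized returns, with and without jumps, are
$$
\xi_i=h^{-1/2}(X_{t_i}-X_{t_{i-1}}),\qquad \xi^0_i=h^{-1/2}(X^0_{t_i}-X^0_{t_{i-1}}),\qquad i=1,\dots,n.
$$
We write $\ell=\log n$, and $d_{TV}\in[0,1]$ for the total variation distance between two laws, or between the laws of two random elements. The quantity of interest is
$$
\mathfrak D_n(\alpha,H)=\inf_\Gamma\ \sup\ d_{TV}\big(\Gamma(\xi),\xi^0\big).
$$
The infimum is over all randomized maps $\Gamma:\mathbb R^n\to\mathbb R^n$, and the supremum is over all models satisfying A1($\alpha$) and A2($H$). This is Le Cam's deficiency [13] of the observed experiment with respect to the jump-free one. We say that *the jumps can be erased* if $\mathfrak D_n(\alpha,H)\to0$.

## 3. Total variation bound for thresholded and resampled returns

Split $\{1,\dots,n\}$ into consecutive blocks with sizes between $\ell^6$ and $3\ell^6$. Write a vector $x$ indexed by a block of size $m$ as
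$$
x=\bar x\mathbf 1+RU,\qquad R\ge0,\quad U\in\mathbb S=\Big\{u\in\mathbb R^m:\sum u_i=0,\ |u|=1\Big\}.
$$
Given $\kappa>0$, call a direction *exceptional* if it belongs to
$$
\mathcal E=\Big\{u\in\mathbb S:\ \sqrt m\,\max_i|u_i|>\sqrt{2\kappa\ell}\Big\}.
$$
The transformation has two steps. All its random draws are independent of each other and of $\mathcal F$.

1. **Threshold.** Put $x_i=\xi_i$ if $|\xi_i|\le\ell$. Otherwise draw $x_i$ uniformly from $[-1,1]$.
2. **Swap.** In each block, draw $U'$ uniformly from $\mathbb S$. If *either* $U$ *or* $U'$ is exceptional, output $\bar x\mathbf 1+RU'$. Otherwise output $x$.

Denote the output by $Y\in\mathbb R^n$. The second step is symmetric in $U$ and $U'$. It therefore removes the outliers of the data and creates new ones at exactly the Gaussian rate.

The next theorem says that $Y$ has almost the law of the jump-free returns, even jointly with a slightly modified path $Z'$ of the latent Brownian motion. We write $V'$ for the factor driven by $Z'$, defined pathwise in (A.8).

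**Theorem 3.1.** *Assume A1($\alpha$) and A2($H$), with $\alpha<1$, and let $0<\kappa\le1-\alpha$. There are constants $c,C>0$, depending only on $\alpha,H,K,d$, such that for $n\ge C$ an extension of the probability space carries a continuous process $Z'$ with the following properties.*

*(a) We have*
$$
d_{TV}\big((Z',Y),(Z,\xi^0)\big)^2\le\ell^C\big(n^{1-2H-\kappa}+n^{\alpha-1+\kappa}+n^{-c\kappa}\big).\tag{1}
$$
*The last term can be omitted if $A_t=t$.*

*(b) The latent paths are close:*
$$
\sup_t|Z'_t-Z_t|\le\ell^Cn^{-1/2},\qquad\sup_t|V'_t-V_t|\le\ell^Cn^{-H},\qquad E\int_0^1|V'_t-V_t|\,dt\le\ell^Cn^{-H-\kappa}.
$$

*(c) The expected fraction of indices with $Y_i\ne\xi_i$ is at most $\ell^Cn^{-\kappa}$.*

*In particular, if $\alpha<2H$, any $\kappa\in(1-2H,1-\alpha)$ erases the jumps.*

**Remark 3.2.** The first two terms of (1) have a simple meaning. Up to logarithms, $n^{1-\kappa}$ blocks are swapped. A swap treats the volatility as constant on its block, at a cost of $n^{-2H}$ in squared Hellinger distance. On the other hand, about $n^{\alpha/2}$ returns are noticeably affected by jumps. Those that survive both steps are hidden by the sampling fluctuations of the Gaussian returns near the cutoff, which have order $n^{(1-\kappa)/2}$.

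**Remark 3.3.** If $A_t=t$ and $\alpha<2H$, the choice $\kappa=1-H-\alpha/2$ gives a total variation error of at most $\ell^Cn^{-(2H-\alpha)/4}$. If $H=1/2$, the single choice $\kappa=\ell^{-1/2}$ works for every $\alpha<1$. The powers of $\ell$ were chosen to simplify the proofs and are not tuned for practical sample sizes.

## 4. Limits to the removal of jumps

### 4.1. Activity index at least one

**Theorem 4.1.** *For every $H$, $\liminf_n\mathfrak D_n(1,H)>0$, and $\mathfrak D_n(\alpha,H)\to1$ if $\alpha>1$. Both statements remain true if the supremum is restricted to $X=\sigma W+J$, with $\sigma$ constant and $J$ a symmetric compound Poisson process.*

That erasure fails for $\alpha>1$ already follows from the lower bound in [9]. The theorem adds the limit one and the case $\alpha=1$. Together with Theorem 3.1, it gives
$$
\mathfrak D_n(\alpha,1/2)\to0\quad\Longleftrightarrow\quad\alpha<1 .
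$$

### 4.2. Rough volatility

**Theorem 4.2.** *If $\alpha>2H$, then $\mathfrak D_n(\alpha,H)\to1$. This remains true if the supremum is restricted to $X=\int\sigma_t\,dW_t+J$, with $\sigma$ deterministic and $H$-Hölder, and $F_t$ deterministic. If $\alpha>4H$, it remains true when $J$ is also required to be a Lévy process.*

For $\alpha<1$ the obstruction is not the estimation of integrated variance, which is still possible at rate $\sqrt n$. The largest Gaussian returns indicate which sampling intervals have above-average volatility. Jumps of the same size destroy this information, and the other returns cannot replace it. The first part of the proof uses a compensator that varies at the sampling scale. Such compensators are used for other lower bounds by Liu [15].

**Corollary 4.3.** *Let $\alpha>0$. No rule that applies the same Markov kernel independently to each return erases the jumps uniformly over the Lévy models $\sigma W+J$ with $\sigma\in[1/2,2]$ that satisfy A1($\alpha$). The kernel may depend on $n$.*

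This covers every deterministic threshold, whatever law is used to replace the discarded returns.

Our model restricts how the volatility depends on the past. It excludes local volatility and common jumps of price and volatility. Some restriction is unavoidable, because regularity of the paths alone does not suffice.

**Proposition 4.4.** *Let $\alpha>0$ and $H<1/2$. Consider the models $\int\sigma_t\,dW_t+J$ in which $J$ is a Lévy process satisfying A1($\alpha$), and $\sigma$ is any adapted process with values in $[1/2,2]$ and $H$-Hölder constant at most $K$. The deficiency over this class is at least $1/2-o(1)$.*

Two cases remain undecided: the line $\alpha=2H<1$ and, for the subclass of Lévy jumps, the range $2H\le\alpha\le4H$ with $\alpha<1$.

## 5. Applications to inference on volatility

Throughout this section, $\alpha<2H$ and $1-2H<\kappa<1-\alpha$.

### 5.1. Transfer of statistical procedures

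**Corollary 5.1.** *(a) For any decision rule and any loss with values in $[0,1]$, the risks of the rule applied to $Y$ and to $\xi^0$ differ by $o(1)$, uniformly over rules, losses and models. If the loss depends on the model only through $(a,\rho,\sigma,k)$, the minimax risks with and without jumps differ by $o(1)$.*

*(b) Let $I=\int_0^1g(c_t)\,dt$, with $g$ Lipschitz. Let $T_n$ and $S_n$ be statistics such that $1/S_n(\xi^0)$ is tight and $\sqrt n\,(T_n(\xi^0)-I)/S_n(\xi^0)$ converges in law. Then $\sqrt n\,(T_n(Y)-I)/S_n(Y)$ has the same limit.*

No smoothness is asked of the statistics. They may involve maxima, ranks, likelihoods or posterior distributions. By Theorem 3.1(b), uniform confidence bands for $c_t$ also keep their coverage after being widened by $\ell^Cn^{-H}$.

### 5.2. Stochastic volatility models

The factor may be given a drift.

**Corollary 5.2.** *The left side of (1) tends to zero under any fixed probability whose density with respect to $P$ is a function of the path $Z$.*

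For a fixed model, the bounds on the coefficients and on $F_t$ need only hold locally. Indeed, one can modify the coefficients outside a compact set and stop $J$, which changes the data only on an event of arbitrarily small probability. Thus $d_{TV}(Y,\xi^0)\to0$ in the following examples. In each, the correlation between price and volatility lies in $(-1,1)$.

**Example 5.3.** The log-volatility is an Ornstein–Uhlenbeck process, as in the simulations of [4]. The jumps are compound Poisson, variance gamma, or tempered stable with index below one.

**Example 5.4.** The variance follows the Heston model under the Feller condition, and $\alpha<1$. A multiple of the volatility is then a Brownian motion with drift, so Girsanov's theorem and Corollary 5.2 apply after localization. The jump intensity may depend on the volatility or on earlier jumps.

**Example 5.5.** The volatility follows the rough Bergomi model [2], with Hurst index $H$ and a positive Lipschitz forward variance curve, and $\alpha<2H$.

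**Example 5.6.** The volatility is any semimartingale that is bounded away from zero and independent of $(W,J)$, and $\alpha<1$. Its paths have finite $p$-variation for every $p>2$ [14]. Conditioning on them, we may use any $\kappa\in(0,1-\alpha)$.

## Appendix: Technical results and proofs

The positive constants $c,C$ depend only on $\alpha,H,K,d$ and may change from line to line, and $n$ is large. A quantity is *negligible* if it is $O(e^{-c\ell^2})$, hence smaller than any power of $1/n$. We put $\varepsilon=n^{\alpha/2-1}$.

Let $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is convex and subadditive over products. It satisfies $d_H^2/2\le d_{TV}\le d_H$ and $P(B)\le2Q(B)+2d_H^2(P,Q)$. If $f=f_1+r$ and $f'=f_2+r'$ are probability densities and $f_2>0$, then
$$
d_H^2(f,f')\le3\|r\|_1+3\|r'\|_1+3\int\frac{(f_1-f_2)^2}{f_2}.\tag{A.1}
$$
This is the triangle inequality through $(f_1)_+$ and $f_2$.

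Until the end of the proof of Theorem 3.1, its assumptions are in force. Given $Z$, the $\xi^0_i$ are independent Gaussian variables. Their densities $\varphi_i$ have means and variances
$$
\mu_i=h^{-1/2}\int_{t_{i-1}}^{t_i}(a\,dt+\rho\cdot dZ),\qquad v_i=h^{-1}\int_{t_{i-1}}^{t_i}\sigma^2\,dt .
$$
Let $(\mathcal G_t)$ be the usual augmentation of $\mathcal F_t\vee\sigma(Z)$.

**Lemma A.1.** *Given $\mathcal G_{t_{i-1}}$, the return $\xi_i$ has a density $\varphi_i+g_i$ with $\|g_i\|_1+\|g_i\|_\infty\le C\varepsilon$.*

*Proof.* Let $M$ be a square integrable $(\mathcal F_t)$-martingale with $[M,Z]=0$, and let $\Psi$ be a bounded function of $Z$. The martingale $N_t=E[\Psi\mid\mathcal F_t]$ is a stochastic integral with respect to $Z$, so $MN$ is a martingale. Hence, for $s<t$ and $B\in\mathcal F_s$,
$$
E[(M_t-M_s)1_B\Psi]=E[(M_tN_t-M_sN_s)1_B]=0 .
$$
So $M$ is a $(\mathcal G_t)$-martingale. Apply this to $W$ and to the compensated counts of jumps in sets bounded away from zero. It follows that, in $(\mathcal G_t)$, $W$ is still a Brownian motion and $F_t(dx)\,dt$ is still the compensator.

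Let $f\in C_c^\infty(\mathbb R)$. For $t\in[t_{i-1},t_i]$ put
$$
\Xi_t=\mu_i+h^{-1/2}\Big(\int_{t_{i-1}}^t\sigma\,dW+J_t-J_{t_{i-1}}\Big),\qquad w_t=h^{-1}\int_t^{t_i}\sigma^2\,ds,\qquad u_t=f*N(0,w_t).
$$
Both $\mu_i$ and $w$ are $\mathcal G_0$-measurable. Itô's formula for $u_t(\Xi_t)$ and the heat equation give
$$
E[f(\xi_i)\mid\mathcal G_{t_{i-1}}]-\int f\varphi_i=E\Big[\int_{t_{i-1}}^{t_i}\!\int\{u_t(\Xi_t+y/\sqrt h)-u_t(\Xi_t)\}F_t(dy)\,dt\ \Big|\ \mathcal G_{t_{i-1}}\Big].
$$
Put $\|f\|=\min(\|f\|_1,\|f\|_\infty)$. Since $w_t\le K^2$, we have $|u_t|\le C\|f\|w_t^{-1/2}$ and $|u_t'|\le C\|f\|w_t^{-1}$. The term in braces is therefore bounded by
$$
C\|f\|\,w_t^{-1/2}\min\big(1,|y|/\sqrt{hw_t}\big)\le C\|f\|\,w_t^{-(1+\alpha)/2}h^{-\alpha/2}(|y|^\alpha\wedge1).
$$
Now $w_t\ge(t_i-t)/(K^2h)$ and $\alpha<1$, so the double integral is at most $C\varepsilon\|f\|$ in absolute value. Letting $f$ range over a countable dense family gives both bounds. ∎

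We next study the swap on one block. Let $\mathcal K$ be its Markov kernel, acting on integrable functions. Let $\pi$ be the uniform law on $\mathbb S$, and put $q=\pi(\mathcal E)$ and $\mathcal C=[-\ell,\ell]^m$.

**Lemma A.2.** *Let $\gamma$ be the Gaussian density on $\mathbb R^m$ under which $\bar x\sim N(b,\sigma_*^2/m)$, $R^2/s^2\sim\chi^2_{m-1}$ and $U\sim\pi$ are independent. Assume $K^{-2}\le\sigma_*^2\le s^2\le2K^2$ and $|b|\le K\ell/\sqrt m$. Let $\gamma_{-i}$ be the marginal density of the coordinates other than $i$. Then:*

*(i) $\mathcal K\gamma=\gamma$ and $q\le Cmn^{-\kappa}$.*

*(ii) For bounded $\theta$, $\int(\mathcal K(\gamma\theta)-\gamma\theta)^2/\gamma\le8q\|\theta\|_\infty^2$.*

*(iii) If $|D|\le1_{\mathcal C}\sum_i\gamma_{-i}$, then $\mathcal KD=D'+r$, where $\int D'^2/\gamma\le\ell^Cn^\kappa$ and $\|r\|_1$ is negligible.*

*Proof.* The swap preserves $(\bar x,R)$. With these held fixed, $\mathcal K(\gamma L)=\gamma\widetilde L$, where
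$$
\widetilde L(u)=\begin{cases}(1-q)L(u)+\int_{\mathcal E}L\,d\pi,&u\notin\mathcal E,\\[2pt] \int_{\mathbb S}L\,d\pi,&u\in\mathcal E.\end{cases}\tag{A.2}
$$
Taking $L=1$ gives $\mathcal K\gamma=\gamma$. Taking $L=\theta$ gives $|\widetilde\theta-\theta|\le2\|\theta\|_\infty(q1_{\mathcal E^c}+1_{\mathcal E})$, which proves (ii).

Under $\pi$, the variable $\sqrt m\,U_i$ has density
$$
c_m\Big(1-\frac{t^2}{m-1}\Big)_+^{(m-4)/2}\le C\exp\Big(-\frac{t^2}2+\frac{3t^2}{2(m-1)}\Big).\tag{A.3}
$$
A union bound over $i$ completes the proof of (i).

For (iii), let
$$
\mathcal T=\big\{|\bar x-b|\le\ell/\sqrt m,\ \ |R^2/s^2-m|\le\ell\sqrt m\big\}.
$$
Outside an event of negligible probability, a sample from $\gamma$ lies in $\mathcal C$ and satisfies these inequalities with $\ell/2$ in place of $\ell$. Moving one coordinate within $[-\ell,\ell]$ then changes $\bar x$ by at most $2\ell/m$ and $R^2$ by at most $C\ell^2$, so the vector stays in $\mathcal T$. Hence $D1_{\mathcal T^c}$ has negligible norm. We take $r=\mathcal K(D1_{\mathcal T^c})$ and $L=D1_{\mathcal T}/\gamma$.

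The density $\gamma(x)$ is proportional to $\exp(-|x|^2/(2s^2)+\psi(\bar x))$, where
$$
\psi(t)=\frac{mt^2}{2s^2}-\frac{m(t-b)^2}{2\sigma_*^2}.
$$
The function $\psi$ is concave, and $|\psi'(\bar x)|\le C\ell\sqrt m$ on $\mathcal T$. Thus, on $\mathcal T\cap\mathcal C$,
$$
\frac{\gamma_{-i}}{\gamma}(x)\le e^{x_i^2/(2s^2)}\int\exp\Big(-\frac{y^2}{2s^2}+\frac{C\ell|y-x_i|}{\sqrt m}\Big)dy\le Ce^{x_i^2/(2s^2)} .
$$
On the same set, $\sqrt m|U_i|\le C\ell$ and $x_i^2/s^2=mU_i^2+O(\ell^3/\sqrt m)$. Since $m\ge\ell^6$,
$$
|L|\le C\sum_ie^{mU_i^2/2}\,1\{\sqrt m|U_i|\le C\ell\}.
$$
Therefore $|L|\le Cmn^\kappa$ off $\mathcal E$, and $\int|L|\,d\pi\le Cm\ell$ by (A.3). By (A.2), $|\widetilde L|\le Cm\ell n^\kappa$ everywhere and $\int|\widetilde L|\,d\pi\le Cm\ell$. Multiplying these bounds proves (iii), with $D'=\gamma\widetilde L$. ∎

Let block $j$ cover the time interval $[T_{j-1},T_j]$, and put
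$$
\delta_j=(A_{T_j}-A_{T_{j-1}}+T_j-T_{j-1})^H.
$$
Since $\sum_j\delta_j^{1/H}\le2$, Hölder's inequality gives $\sum_j\delta_j^2\le2n^{1-2H}$. Call the block *regular* if $\delta_j\le\ell^{-12}$. At most $\ell^C$ blocks are irregular, and none is if $A_t=t$.

Let $Z^{[j]}$ be the path of $Z-Z_{T_{j-1}}$ on the block, and let $\zeta_j$ be its final value. Let $Y^{[j]}$ and $\xi^{0,[j]}$ be the restrictions of $Y$ and $\xi^0$ to the block. Denote by $P_j$ and $Q_j$ the conditional laws of $(Z^{[j]},Y^{[j]})$ and $(Z^{[j]},\xi^{0,[j]})$ given $\mathcal F_{T_{j-1}}$. Denote by $\bar P_j$ and $\bar Q_j$ the same laws with $\zeta_j$ in place of $Z^{[j]}$.

**Lemma A.3.** *For a regular block,*
$$
E\,d_H^2(\bar P_j,\bar Q_j)\le\ell^C(\delta_j^2n^{-\kappa}+\varepsilon^2n^\kappa),\qquad E\,d_{TV}(P_j,Q_j)+P(Y^{[j]}\ne\xi^{[j]})\le\ell^Cn^{-\kappa}.
$$
*For an irregular block, both left sides are at most $\ell^Cn^{-c\kappa}$.*

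*Proof.* **Step 1: all blocks.** Let $\beta_j$ be the probability that the transformation would change $\xi^{0,[j]}$ if applied to it. By Lemma A.1, the laws of $\xi^{[j]}$ and $\xi^{0,[j]}$ given $\mathcal G_{T_{j-1}}$ are within $Cm\varepsilon$ in total variation. Hence
$$
E\,d_{TV}(P_j,Q_j)+P(Y^{[j]}\ne\xi^{[j]})\le Cm\varepsilon+2\beta_j.\tag{A.4}
$$
Note that $\varepsilon\le n^{-\kappa}$.

Given $Z$, the vector $\xi^{0,[j]}$ is distributed as the sum of an $N(0,K^{-2}I)$ vector and an independent one. So its radius satisfies $R^2\ge m/(2K^2)$ outside an event of negligible probability. An exceptional direction then forces $\max_i|\xi_i^0|\ge c\sqrt{\kappa\ell}$. The coefficients are bounded, so $P(|\xi^0_i|>u)\le Ce^{-cu^2}$. Together with Lemma A.2(i), this gives $\beta_j\le\ell^Cn^{-c\kappa}$, which settles the irregular blocks.

**Step 2: freezing the coefficients.** Let the block be regular. Let $\rho_*,\sigma_*$ be the coefficients at time $T_{j-1}$, and put $z_i=(Z_{t_i}-Z_{t_{i-1}})/\sqrt h$. Let $\Omega_j$ be the event that $|\zeta_j|\le\ell\sqrt{mh}$ and that, for every $i$ in the block,
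$$
|\rho_*\cdot z_i|\le\ell/4,\qquad|\mu_i-\rho_*\cdot z_i|+|v_i-\sigma_*^2|\le\ell^3\delta_j .
$$
The probability of $\Omega_j^c$ is negligible. Indeed, by Dudley's bound and Gaussian concentration, $V$ oscillates by at most $\ell(mh)^H$ on the block, outside an event of negligible probability. Then $\rho$ and $\sigma$ stay within $C\ell\delta_j$ of $\rho_*$ and $\sigma_*$. The exponential inequality for continuous martingales controls $h^{-1/2}\int(\rho-\rho_*)\cdot dZ$, and the drift contributes at most $K\sqrt h\le K\delta_j$.

Let $\varphi_i^*$ be the $N(\rho_*\cdot z_i,\sigma_*^2)$ density. On $\Omega_j$, we have $|\mu_i|\le\ell/2$ and $|\log(\varphi_i/\varphi_i^*)|\le C\ell^5\delta_j$ on $[-\ell,\ell]$. Therefore, for every subset $B$ of the block,
$$
\prod_{i\in B}\varphi_i(x_i)=\big(1+O(\ell^{11}\delta_j)\big)\prod_{i\in B}\varphi_i^*(x_i),\qquad x\in\mathcal C.\tag{A.5}
$$

**Step 3: the thresholded returns.** Condition on $\mathcal G_{T_{j-1}}$ and work on $\Omega_j$. By Lemma A.1, each return is replaced with conditional probability at most $C\varepsilon$. So, given its predecessors, $x_i$ has a density on $[-\ell,\ell]$ that is within $C\varepsilon$ of $\varphi_i$ pointwise. The joint density on $\mathcal C$ thus differs from $\prod_i\varphi_i$ by at most
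$$
\prod_i(\varphi_i+C\varepsilon)-\prod_i\varphi_i=C\varepsilon\sum_i\prod_{l\ne i}\varphi_l+r_1,\qquad\int_{\mathcal C}r_1\le C(m\ell\varepsilon)^2.\tag{A.6}
$$

**Step 4: averaging over the bridge.** Now condition only on $\mathcal A=\mathcal F_{T_{j-1}}\vee\sigma(\zeta_j)$, and put $p=P(\Omega_j^c\mid\mathcal A)$. We may assume $|\zeta_j|\le\ell\sqrt{mh}$, since otherwise $p=1$ and the final bounds below are trivial.

Given $\mathcal A$, the path $Z^{[j]}$ is a Brownian bridge. Hence $\gamma=E[\prod_i\varphi_i^*\mid\mathcal A]$ is the density of Lemma A.2, with
$$
s^2=\sigma_*^2+|\rho_*|^2,\qquad b=\rho_*\cdot\zeta_j/(m\sqrt h).
$$
Define $\theta$ by
$$
\gamma\theta=1_{\mathcal C}\,E\Big[1_{\Omega_j}\Big(\prod_i\varphi_i-\prod_i\varphi_i^*\Big)\Bigm|\mathcal A\Big].
$$
By (A.5), $\|\theta\|_\infty\le C\ell^{11}\delta_j\le1/2$. Let $f^0$ and $f$ be the conditional densities of the jump-free block and of the thresholded block. On $\Omega_j$, both products have negligible mass outside $\mathcal C$. So (A.5) and (A.6) give
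$$
f^0=\gamma(1+\theta)+r^0,\qquad f=\gamma(1+\theta)+C\varepsilon D+r,\tag{A.7}
$$
where $|D|\le1_{\mathcal C}\sum_i\gamma_{-i}$ and $\|r^0\|_1+\|r\|_1\le Cp+\ell^C\varepsilon^2$.

The same $\theta$ occurs in both expansions. Hence (A.1) and Lemma A.2 yield
$$
d_H^2(\mathcal Kf,f^0)\le Cp+\ell^C(\delta_j^2n^{-\kappa}+\varepsilon^2n^\kappa).
$$
The variable $\zeta_j$ has the same law under $\bar P_j$ and $\bar Q_j$, and $Ep$ is negligible. Taking expectations proves the first bound.

Finally, (A.7) shows that the jump-free block has an exceptional direction with probability at most $3q/2+\ell^C\varepsilon^2$. Thus $\beta_j\le\ell^Cn^{-\kappa}$, and (A.4) gives the second bound. ∎

The next lemma is a form of the classical bound of total variation by the Hellinger process [10, Chapter V].

**Lemma A.4.** *Let two laws of a finite sequence have transition kernels $p_j$ and $q_j$. Put $S=\sum_jE\,d_H^2(p_j,q_j)$, with the expectation taken under the first law. Their total variation distance is at most $13\sqrt S$.*

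*Proof.* Assume $S\le1$. Let $(1+e_j)^2$, with $e_j\ge-1$, be the density of the absolutely continuous part of $q_j$ with respect to $p_j$. Given the past, $e_j$ has mean $-d_H^2(p_j,q_j)/2$ and second moment at most $d_H^2(p_j,q_j)$. So $E\sum e_j^2\le S$ and $E|\sum e_j|\le S/2+\sqrt S$. If $\sum e_j^2\le1/4$, then
$$
\prod(1+e_j)\ge\exp\Big(\sum e_j-\sum e_j^2\Big)\ge1+\sum e_j-\sum e_j^2 .
$$
The distance is therefore at most
$$
2E\Big(1-\prod(1+e_j)\Big)_+\le2\big(4S+3S/2+\sqrt S\big)\le13\sqrt S .\qquad∎
$$

**Proof of Theorem 3.1.** Put $\eta=(1-H)/2$, so that $1/2-H<\eta<1/2$. For an $\eta$-Hölder path $z$ with $z_0=0$, define
$$
V_t(z)=k(t,0)z_t+\int_0^t\partial_sk(t,s)(z_t-z_s)\,ds.\tag{A.8}
$$
This is linear in $z$, and integration by parts shows that $V(Z)=V$. We set $V'=V(Z')$.

Call a path on a block *tame* if its $\eta$-Hölder constant is at most $\ell(mh)^{1/2-\eta}$. By scaling and Fernique's theorem, a Brownian path fails to be tame with negligible probability.

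**Step 1: construction of $Z'$.** On block $j$, consider the law
$$
P_j'(dz,dy)=\int\bar P_j(d\zeta,dy)\,Q_j(dz\mid\zeta,y).
$$
Its Hellinger and total variation distances from $Q_j$ equal those between $\bar P_j$ and $\bar Q_j$. In particular, $d_{TV}(P_j,P_j')\le2d_{TV}(P_j,Q_j)$.

The laws $P_j$ and $P_j'$ share the marginal $\bar P_j$. A maximal coupling given $(\zeta_j,Y^{[j]})$, using fresh randomness, gives a path $\widetilde Z^{[j]}$ with three properties:

- it ends at $\zeta_j$;
- the pair $(\widetilde Z^{[j]},Y^{[j]})$ has conditional law $P_j'$;
- it differs from $Z^{[j]}$ with conditional probability at most $2d_{TV}(P_j,Q_j)$.

Put $Z'^{[j]}=\widetilde Z^{[j]}$ if both $\widetilde Z^{[j]}$ and $Z^{[j]}$ are tame, and $Z'^{[j]}=Z^{[j]}$ otherwise. Concatenating these pieces defines $Z'$, which agrees with $Z$ at every $T_j$.

Let $\mathcal H_{j-1}$ be generated by $\mathcal F_{T_{j-1}}$ and the random draws of the earlier blocks. Let $P_j''$ be the law of $(Z'^{[j]},Y^{[j]})$ given $\mathcal H_{j-1}$. Up to a negligible term, the conditional probability that one of the two paths is not tame is at most $2d_H^2(\bar P_j,\bar Q_j)$. This bounds $d_{TV}(P_j'',P_j')$, and therefore
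$$
d_H^2(P_j'',Q_j)\le C\,d_H^2(\bar P_j,\bar Q_j)+Ce^{-c\ell^2}.\tag{A.9}
$$
Let $I_j$ indicate that $Z'\ne Z$ on block $j$. By Lemma A.3,
$$
E\sum_jI_j\le\ell^Cn^{1-\kappa}.\tag{A.10}
$$
The same lemma proves (c).

**Step 2: effect on the factor.** Let $D^l$ equal $Z'-Z$ on block $l$ and zero elsewhere. It vanishes at both ends of the block, and its $\eta$-Hölder constant is at most $2\ell(mh)^{1/2-\eta}I_l$. For $t>T_{l-1}$,
$$
V_t(D^l)=k(t,T_{l-1})D^l_t+\int_{T_{l-1}}^t\partial_sk(t,s)(D^l_t-D^l_s)\,ds .
$$
Since $H-3/2+\eta>-1$, this is $O(\ell(mh)^H)$ on blocks $l$ and $l+1$. On a block $j\ge l+2$, it equals $-\int\partial_sk(t,s)D^l_s\,ds$, which is $O(\ell(mh)^H(j-l)^{H-3/2})$. Hence, for $j\ge l$,
$$
\sup_{t\in[T_{j-1},T_j]}|V_t(D^l)|\le\frac{\ell^Cn^{-H}I_l}{1+j-l}.\tag{A.11}
$$
Summing over $l$, and using (A.10) and tameness, proves (b).

**Step 3: conclusion.** For an $\eta$-Hölder path $z$, let $Q_j(z)$ be the law of $(Z^{[j]},\xi^{0,[j]})$ when $Z$ follows $z$ up to $T_{j-1}$ and continues as a Brownian motion. These are the transition kernels of $(Z,\xi^0)$, and $Q_j=Q_j(Z)$.

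Under $Q_j(Z)$ and $Q_j(Z')$ the path on the block has the same law. Given this path, the returns are independent and Gaussian, and the two factors differ by $\sum_{l<j}V(D^l)$. For variances in $[K^{-2},K^2]$,
$$
d_H^2\big(N(\mu,v),N(\mu',v')\big)\le C\big((\mu-\mu')^2+(v-v')^2\big).
$$
The coefficients are Lipschitz in the factor. So the Itô isometry, (A.11) and the Cauchy–Schwarz inequality give
$$
\sum_jd_H^2\big(Q_j(Z),Q_j(Z')\big)\le\ell^Cn^{-2H}\sum_j\Big(\sum_{l<j}\frac{I_l}{1+j-l}\Big)^2\le\ell^Cn^{-2H}\sum_lI_l .
$$
Combine this with (A.9), (A.10) and Lemma A.3. Since $\sum_j\delta_j^2\le2n^{1-2H}$ and $n\varepsilon^2=n^{\alpha-1}$, we obtain
$$
\sum_jE\,d_H^2\big(P_j'',Q_j(Z')\big)\le\ell^C\big(n^{1-2H-\kappa}+n^{\alpha-1+\kappa}+n^{-c\kappa}\big).
$$
The last term comes only from the irregular blocks.

The kernel $Q_j(Z')$ is a function of the past of $(Z',Y)$. By convexity, the bound persists when $P_j''$ is replaced by the conditional law given that past alone. Lemma A.4 now proves (a). ∎

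**Proof of Theorem 4.1.** Take $0\le\lambda\le1$ and $0<w\le1/4$. Let $\sigma^2=1-\lambda w$, and let $J$ have intensity $n\lambda$ and $N(0,w/n)$ jumps. Then A1($\alpha$) holds if $n\lambda(w/n)^{\alpha/2}\le K$. Given a Poisson variable $N$ of mean $\lambda$, a return has law $N(0,1+w(N-\lambda))$.

Replacing $N$ by $N\wedge2$ in all returns costs at most $n\lambda^3$ in total variation. The variable $G=w(N\wedge2-\lambda)$ satisfies
$$
|G|\le1/2,\qquad|EG|\le w\lambda^3,\qquad EG^2\le w^2\lambda .
$$
Let $G'$ be an independent copy. The $\chi^2$ divergence of the mixture of the laws $N(0,1+G)$ from $N(0,1)$ is
$$
E(1-GG')^{-1/2}-1\le\sum_{r\ge1}(EG^r)^2\le w^2\lambda^6+2w^4\lambda^2 .
$$
Since $d_H^2\le\chi^2$, it follows that
$$
d_{TV}\big(\xi,N(0,I_n)\big)\le2n\lambda^3+2\sqrt n\,\lambda w^2.\tag{A.12}
$$

For $\alpha=1$, fix $w$ and take $\lambda=(nw)^{-1/2}$. The bound (A.12) tends to $2w^{3/2}$. The jump-free returns have variance $1-\sqrt{w/n}$, so their distance from $N(0,I_n)$ tends to $2\Phi(\sqrt{w/8})-1\ge c\sqrt w$, where $\Phi$ is the standard normal distribution function. A randomization cannot increase total variation. Comparing with the model $X=W$ therefore gives
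$$
2\liminf_n\mathfrak D_n\ge c\sqrt w-2w^{3/2},
$$
which is positive for small $w$.

For $\alpha>1$, fix an integer $M$. Take $w=\ell^{-2}$ and $\lambda=r\ell^3/\sqrt n$, for $r=1,\dots,M$. These models satisfy A1($\alpha$) for large $n$, and (A.12) tends to zero for each. Their jump-free variances are $1-r\ell/\sqrt n$, so their jump-free laws concentrate on $M$ disjoint events. The image of $N(0,I_n)$ under any randomization gives probability at most $1/M$ to one of these events. Hence $\liminf_n\mathfrak D_n\ge1-1/M$. ∎

**Proof of Theorem 4.2.** By Theorem 4.1 we may assume $\alpha\le1$, and hence $H<1/2$.

**Step 1: the models.** Let $\delta=c_0n^{-H}$. For signs $\omega\in\{-1,1\}^n$, put
$$
\sigma_t^2=1+2\delta\omega_i\sin^2(\pi nt),\qquad t\in[t_{i-1},t_i].\tag{A.13}
$$
For a small constant $c_0$, this function $\sigma$ has $H$-Hölder constant at most $K$. The return $\xi_i^0$ has density $\varphi_\pm$, that of $N(0,1\pm\delta)$, according to the sign of $\omega_i$.

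For $\beta\in(0,1)$ let
$$
u=\sqrt{2(1-\beta)\ell},\qquad\vartheta=\varphi_-(u+2)=n^{\beta-1+o(1)}.
$$
The jumps have size $(u+2)\sqrt h$ and arrive according to a Poisson process independent of $W$. We use two designs.

- *Design 1, for $\alpha>2H$.* Choose $2H<\beta<H+\alpha/2$. The intensity is $n\delta\vartheta$ on the intervals with $\omega_i=-1$, and zero elsewhere.
- *Design 2, for $\alpha>4H$.* Choose $2H<\beta<\alpha/2$. The intensity is $n\vartheta$ at all times.

The integral in A1($\alpha$) is at most $n^{\beta-H-\alpha/2+o(1)}$ in the first design and $n^{\beta-\alpha/2+o(1)}$ in the second. Both tend to zero.

Give $\omega$ the uniform law. It suffices to find an event that has probability $1-o(1)$ for $(\omega,\xi^0)$, and probability $o(1)$ for $(\omega,\Gamma(\xi))$ uniformly in $\Gamma$.

**Step 2: the jump-free returns.** Define $\lambda$ by $(1-\lambda)\varphi_+(u)=(1+\lambda)\varphi_-(u)$, so that $\lambda\to0$. Put
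$$
g(x)=\frac{(1-\lambda)\varphi_+(x)-(1+\lambda)\varphi_-(x)}2=\frac{1+\lambda}2\,\varphi_-(x)\Big(\exp\frac{\delta(x^2-u^2)}{1-\delta^2}-1\Big).
$$
Then $g>0$ exactly on $\{|x|>u\}$, and
$$
g\ge c\delta\vartheta\ \text{ on }[u+1,u+2],\qquad g\le-c\delta\varphi_-\ \text{ on }[1-u,u-1].\tag{A.14}
$$
Let
$$
\mathcal N(y)=\#\{i:|y_i|>u\},\qquad T(\omega,y)=\sum_i(\omega_i-\lambda)1\{|y_i|>u\}.
$$
Put $N=E\,\mathcal N(\xi^0)=n^{\beta+o(1)}$ and $\Lambda=n\int g_+\le2N$. By Chebyshev's inequality, $\mathcal N(\xi^0)\le2N$ with probability tending to one, and
$$
T(\omega,\xi^0)=\Lambda+O_P(\sqrt N).
$$

**Step 3: the loss caused by the jumps.** Let $f_\pm$ be the density of $\xi_i$ given $\omega_i=\pm1$, and put $G=((1-\lambda)f_+-(1+\lambda)f_-)/2$. We claim that
$$
\int G_+\le\int g_+-c\delta\vartheta.\tag{A.15}
$$

In Design 1, $f_+=\varphi_+$. Keeping only the terms of $f_-$ with at most one jump gives
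$$
G\le g+\delta\vartheta\varphi_--c\delta\vartheta\varphi_-(\cdot-u-2).
$$
By (A.14), and since $\vartheta\to0$,
$$
G_+\le g_++\delta\vartheta\varphi_-1_{\{|x|>u-1\}}-c\delta\vartheta1_{[u+1,u+2]} .
$$
The middle term has integral $o(\delta\vartheta)$, which proves (A.15).

In Design 2, $G=\sum_rp_r\,g(\cdot-r(u+2))$, where $(p_r)$ is the Poisson law of mean $\vartheta$. On $[u+1,u+2]$, by (A.14), the term $r=0$ is at least $c\delta\vartheta$ and the term $r=1$ is at most $-c\delta\vartheta$. Hence
$$
G_+\le\sum_rp_r\,g_+(\cdot-r(u+2))-c\delta\vartheta1_{[u+1,u+2]},
$$
and (A.15) follows again.

**Step 4: an arbitrary randomization.** Let $y=\Gamma(\xi)$. Given $(\xi,y)$, the signs are independent, and $\omega_i-\lambda$ has mean
$$
M_i=\frac{2G(\xi_i)}{f_+(\xi_i)+f_-(\xi_i)}\in[-2,2].
$$
The variables $(M_i)_+$ are independent, with mean $\int G_+$ and variance at most $2\int G_+$. On the event $\{\mathcal N(y)\le2N\}$, two applications of Chebyshev's inequality and (A.15) give, uniformly in $\Gamma$,
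$$
T(\omega,y)\le\sum_i(M_i)_++O_P(\sqrt N)\le\Lambda-cn\delta\vartheta+O_P(\sqrt N).
$$
Because $\beta>2H$, the loss $n\delta\vartheta=n^{\beta-H+o(1)}$ has larger order than $\sqrt N$. The event $\{\mathcal N\le2N,\ T\ge\Lambda-cn\delta\vartheta/2\}$ therefore has the required properties. ∎

**Proof of Corollary 4.3.** We may assume $\alpha\le1$. Suppose such a rule exists. Hellinger affinities multiply over independent coordinates, so the squared Hellinger error for a single return is $o(1/n)$, uniformly over the Lévy models.

Take $H<\alpha/2$. In Design 1 above, for fixed $\omega$, the returns are independent. Each has the law of a return in one of these Lévy models, with the same jump-free law. By subadditivity, the rule erases the jumps of Design 1, which contradicts the preceding proof. ∎

**Proof of Proposition 4.4.** Use (A.13) with $\omega_1=1$ and
$$
\omega_{i+1}=\pm(-1)^{\lfloor e^n\xi_i^0\rfloor}.
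$$
The two choices of sign define two models. Let $J$ be $e^{-n}\sqrt h$ times a Poisson process of rate $n^2$. It satisfies A1($\alpha$) for large $n$. Let $N_i$ be its number of jumps in the $i$th interval.

Given the past, $(\xi_i,N_i)$ is within $O(ne^{-n})$ in total variation of an independent pair whose first component is $N(0,1+\delta\omega_i)$. Moreover, $\omega_{i+1}=\pm(-1)^{\lfloor e^n\xi_i\rfloor-N_i}$, and the parity of $N_i$ is uniform up to $e^{-2n}$. So in both models the law of $\xi$ is within $o(1)$ of the law obtained with independent uniform signs $\omega_2,\dots,\omega_n$.

On the other hand,
$$
\sum_{i<n}(-1)^{\lfloor e^n\xi_i^0\rfloor}\big((\xi^0_{i+1})^2-1\big)=\pm(n-1)\delta+O_P(\sqrt n).
$$
Since $H<1/2$, the two jump-free laws are at distance $1-o(1)$. The triangle inequality concludes the proof. ∎

**Proof of Corollary 5.1.** The first claim in (a) is immediate from (1). It bounds the minimax risk with jumps by the one without, up to $o(1)$. The reverse inequality holds because $J=0$ is allowed.

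For (b), let $I'$ be defined like $I$, with $V'$ in place of $V$. By (1), the laws of $(I',Y)$ and $(I,\xi^0)$ are at distance $o(1)$. Since $H+\kappa>1-H\ge1/2$, Theorem 3.1(b) gives $E|I'-I|=o(n^{-1/2})$. Slutsky's lemma completes the proof. ∎

**Proof of Corollary 5.2.** Let $\Psi(Z)$ be the density, and let $\Psi_0$ be bounded and Lipschitz for the uniform norm. For any measurable $\phi$ with $|\phi|\le1$,
$$
\big|E[\Psi(Z)(\phi(Z',Y)-\phi(Z,\xi^0))]\big|\le2E|\Psi(Z)-\Psi_0(Z)|+E|\Psi_0(Z)-\Psi_0(Z')|+2\|\Psi_0\|_\infty\,d_{TV}\big((Z',Y),(Z,\xi^0)\big).
$$
The last two terms tend to zero by Theorem 3.1. The first can be made arbitrarily small, because such functions $\Psi_0$ are dense in $L^1$. ∎

## References

[1] Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. *Proc. 37th International Conference on Machine Learning*.

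[2] Bayer, C., Friz, P. and Gatheral, J. (2016). Pricing under rough volatility. *Quant. Finance* **16**.

[3] Carpentier, A., Duval, C. and Mariucci, E. (2021). Total variation distance for discretely observed Lévy processes: A Gaussian approximation of the small jumps. *Ann. Inst. H. Poincaré Probab. Statist.* **57**. arXiv:1810.02998.

[4] Cont, R. and Mancini, C. (2011). Nonparametric tests for pathwise properties of semimartingales. *Bernoulli* **17** 781–813.

[5] Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32**.

[6] González Cázares, J. and Ivanovs, J. (2021). Recovering Brownian and jump parts from high-frequency observations of a Lévy process. *Bernoulli* **27**. arXiv:2003.05363.

[7] Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6**.

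[8] Jacod, J. and Protter, P. (2012). *Discretization of Processes*. Springer.

[9] Jacod, J. and Reiß, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Ann. Statist.* **42**. arXiv:1209.4173.

[10] Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

[11] Jacod, J. and Todorov, V. (2014). Efficient estimation of integrated volatility in presence of infinite variation jumps. *Ann. Statist.* **42** 1029–1069.

[12] Langsrud, Ø. (2005). Rotation tests. *Stat. Comput.* **15**.

[13] Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

[14] Lépingle, D. (1976). La variation d'ordre $p$ des semi-martingales. *Z. Wahrsch. Verw. Gebiete* **36**.

[15] Liu, Y. (2026). Volatility of volatility and leverage under infinite-variation jumps: A square-root law. arXiv:2612.00542.

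[16] Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. *Scand. J. Statist.* **36**.

[17] Mariucci, E. (2015). Asymptotic equivalence for inhomogeneous jump diffusion processes and white noise. *ESAIM Probab. Stat.* **19**. arXiv:1405.0480.

[18] Reiß, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.* **39**. arXiv:1105.2128.
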